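\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\av}[1]{\langle #1\rangle_t}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\epsilon}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Pull-based Load Balancing with $k$ Reporting Thresholds:\\
Two Iterated-Logarithm Laws for Identical Exponential Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dispatcher routes Poisson arrivals to a fixed number $N\ge2$ of identical exponential servers with total spare capacity $\eps$. A server reports only when its queue length crosses one of $k$ thresholds, which are common to all servers. We determine, up to factors depending only on $N$, the smallest possible excess of the mean number of tasks over that of the resource-pooled system. If the dispatcher uses only the latest report of each server, the optimal excess has the order of the $k$-fold iterated logarithm of $1/\eps$. If it may use the whole history, the optimal excess has the order of the $2k$-fold iterated logarithm. A bounded excess therefore takes $\log^*(1/\eps)+O(1)$ thresholds without memory, and half as many with memory. Both laws follow from upper and lower bounds for an arbitrary set of thresholds, and for two servers these bounds match for every set. The bounds also show that the idleness reports of Join-Idle-Queue are enough for heavy-traffic delay optimality when the dispatcher has memory. The optimal excess is then of order $\log(1/\eps)$.
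\end{abstract}

\section{Introduction}

A dispatcher must send each arriving task to one of $N$ servers, each with its own queue. No policy does better than a single server with the combined speed of all $N$, known as the resource-pooled system. When the spare capacity $\eps$ is small, that system holds on the order of $1/\eps$ tasks. We call the additional mean number of tasks held under a policy its \emph{excess}. A policy is heavy-traffic delay optimal when its excess is $o(1/\eps)$. Join-Shortest-Queue (JSQ) has this property \cite{FS,ES}, but it uses exact queue lengths.

Pull-based policies work with much less information. A server speaks only when its queue crosses a reporting threshold, which equals one under Join-Idle-Queue (JIQ) \cite{Lu,Stolyar}. Zhou, Tan and Shroff \cite{ZTS} asked how the threshold affects delay, and studied the Join-Below-Threshold (JBT) rule. They proved that JBT is not heavy-traffic delay optimal with a constant threshold. They also proved that it is optimal with a large enough multiple of $\log(1/\eps)$, as Kelly and Laws \cite{KL} had predicted, and they conjectured that logarithmic growth is necessary.

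These results concern one threshold and one routing rule. They do not tell us whether a loss is caused by the reports or by the way the reports are used. Moreover, the criterion $o(1/\eps)$ does not distinguish a bounded excess from an excess of order $\eps^{-0.99}$. We therefore ask: \emph{given a set of reporting thresholds, what is the smallest excess that any dispatcher can achieve, and how many thresholds does a bounded excess require?}

We study this question for Poisson arrivals, a fixed number of identical exponential servers, and thresholds common to all servers. The contributions are as follows.
\begin{itemize}
\item We prove lower bounds for every set of thresholds (Theorem~\ref{thm:lower}). One holds for all dispatchers that forget past reports. The other holds for all dispatchers, whatever their memory or computing power.

\item We give two policies that obey upper bounds of the same form (Theorem~\ref{thm:upper}). For two servers, the setting of Kelly and Laws, the bounds match for every set of thresholds (Corollary~\ref{cor:two}). For every $N$, the second policy is heavy-traffic delay optimal using only the messages of JIQ, and its logarithmic excess has the best possible order (Corollary~\ref{cor:idle}).

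\item For every $N$, we find the order of the optimal excess with $k$ thresholds, with constants independent of $k$ (Theorem~\ref{thm:k}):
\begin{center}
\begin{tabular}{l|ccc}
 & one threshold & two thresholds & $k$ thresholds\\ \hline
without memory & $\log(1/\eps)$ & $\log^{(2)}(1/\eps)$ & $\log^{(k)}(1/\eps)$\\
with memory & $\log^{(2)}(1/\eps)$ & $\log^{(4)}(1/\eps)$ & $\log^{(2k)}(1/\eps)$
\end{tabular}
\end{center}
Here $\log^{(n)}$ is the $n$-fold iterated logarithm. Up to constant factors, unlimited memory is worth the same as doubling the number of thresholds.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{ZTS}. Its sufficient condition covers general light-tailed distributions and unequal servers in discrete time. Our stochastic model is narrower. Within it, we treat any number of thresholds, optimize over routing rules, and measure delay on the additive scale. An earlier policy \cite{ZWTSS} attains heavy-traffic optimality by moving its threshold over time.

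Logarithmic thresholds also appear in asymmetric routing \cite{TW} and in parallel-server scheduling \cite{BW}. Meyn \cite{Meyn} lets safety stocks grow logarithmically with the current congestion. Our placement of thresholds without memory can be read as a quantized form of that idea. Los and Sauerwald \cite{LS} study what a few threshold queries achieve in balls-into-bins processes, where there is no service.

Memory and communication have been studied with many servers \cite{GTZ,BBL}, and through reports triggered by estimation errors \cite{MK}. The reports in \cite{BBL,MK} can carry exact queue lengths. The Persistent-Idle policy \cite{PI} remembers the last idle server and keeps feeding it. Our policy with memory borrows this idea, but ends each burst after a number of tasks that it learns from past reports. Gupta and Walton \cite{GW} and You \cite{You} examine which queue-length distinctions matter as the number of servers grows. Their regimes keep the spare capacity away from zero, whereas the effects studied here arise as it tends to zero.

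Our proofs start from the known relation between excess and unused service \cite{ES,ZTS}. We are not aware of earlier results that give the optimal order of the excess for a prescribed number of thresholds.

\subsection{Notations}

The letters $c,C$ denote positive constants that depend only on $N$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms are natural. For $x\ge1$, put
\[
\log^{(0)}x=x,\qquad \log^{(n+1)}x=\max\{1,\log(\log^{(n)}x)\},
\]
and let $\log^*x$ be the least $n$ with $\log^{(n)}x=1$. For a process $F$, we write $\av F=t^{-1}\int_0^t\mathbb E F(s)\,ds$. In the proofs, $o(1)$ refers to $t\to\infty$ with all other parameters fixed.

\section{System Model and Preliminaries}

\subsection{System model}

\subsubsection{Arrival and Service}
There are $N\ge2$ servers with infinite buffers, initially empty. Tasks arrive as a Poisson process of rate $\lambda=N-\eps$, where $0<\eps\le1/2$. Each task is routed on arrival and is never moved. Server $j$ has an independent rate-one Poisson process $S_j$ of potential services. A potential service removes a task if there is one, and is otherwise unused. An \emph{event} is an arrival or a potential service.

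Let $Q_j$ be the number of tasks at server $j$, let $W=\sum_jQ_j$, and let $I$ be the number of idle servers. We put $\rho=\lambda/N$ and $\beta=\lambda/(N-1)$.

\subsubsection{Reports and Policies}
A \emph{threshold set} is a finite or infinite set $\cR=\{r_1<r_2<\cdots\}$ of positive integers. Put $r_0=0$, and put $r_{k+1}=\infty$ if $\cR$ has $k$ elements. Server $j$ is in \emph{band} $i$ when $r_i\le Q_j<r_{i+1}$. Servers report every change of band immediately, and report nothing else. The choice $\cR=\{1\}$ gives the information of JIQ, and $\cR=\{1,2,\ldots\}$ gives that of JSQ. Throughout,
\[
s_i=\min\{r_i,1/\eps\}.
\]

\begin{definition}
A \emph{policy} chooses each destination as a measurable function of an independent random seed, the arrival times so far, its earlier choices, and the history of the bands. It is \emph{memoryless} if the destination is a function only of the seed, the arrival times so far, and the current bands.
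\end{definition}

Policies need not be symmetric, and they may depend on $\eps$.

\subsection{Preliminaries}

The resource-pooled system is an $M/M/1$ queue with mean length $\lambda/\eps$.

\begin{definition}
The \emph{excess} of a policy is
\[
G=\limsup_{t\to\infty}\av W-\frac{\lambda}{\eps}.
\]
Let $G^0(\cR)$ be its infimum over memoryless policies, and $G^*(\cR)$ its infimum over all policies. Let $G_k^0$ and $G_k^*$ be the infima of these quantities over threshold sets with at most $k$ elements.
\end{definition}

In steady state, Little's law identifies $G/\lambda$ with the extra mean delay per task. The first lemma says that the excess is at least the mean population seen by unused service.

\begin{lemma}\label{lem:balance}
Suppose $G<\infty$. Along some sequence $t_n\to\infty$, the time-averaged laws of $(Q_1,\ldots,Q_N)$ converge to a probability law $\pi$. Put $q_w=\mathbb E_\pi[I\ind{W=w}]$. Then
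\[
\sum_w wq_w\le\eps G,\qquad G\ge1/3,
\]
and $\pi(y\le W\le2y)\ge c\eps y$ for every integer $y$ with $2G\le y\le1/(10\eps)$.
\end{lemma}

\begin{lemma}\label{lem:basic}
Under any policy, for every nonincreasing $f\ge0$ and every $a\ge0$,
\begin{align}
\av{f(W)}&\le\frac{\eps}{N}\sum_{w\ge0}\rho^wf(w)+o(1),\label{eq:dom}\\
\eps\av W&\le\lambda+a\eps+\av{IW\ind{W\ge a}}+o(1).\label{eq:idle}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}.

\section{Main Results}

All results refer to the model above. A sum over $i\ge1$ has one term for each threshold.

\subsection{Necessary condition}

\begin{theorem}\label{thm:lower}
For every threshold set $\cR$,
\begin{align*}
G^0(\cR)&\ge c\Big(s_1+\sum_{i\ge1}N^{-r_i}s_{i+1}\Big),\\
G^*(\cR)&\ge c\Big(s_1+\sum_{i\ge1}N^{-r_i}\log s_{i+1}\Big).
\end{align*}
\end{theorem}
\begin{proof}See Section~\ref{sec:lower}.\end{proof}

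The intuition is as follows. Suppose the population is of order $y$, where $r_i\ll y\ll s_{i+1}$. This happens for a fraction of time of order $\eps y$. The dispatcher hears nothing until some queue falls to $r_i$, and service noise forces this about once every $y^2$ time units. Even if that server then receives every task, it empties with probability of order $N^{-r_i}$. Unused service at population $y$ is charged $y/\eps$ in Lemma~\ref{lem:balance}. Each dyadic scale therefore costs
\[
\eps y\cdot y^{-2}\cdot N^{-r_i}\cdot y/\eps=N^{-r_i},
\]
and summing over scales gives the logarithm.

A memoryless dispatcher stops helping a server as soon as it is back in its band. The server then returns to the threshold about $y$ times, which replaces $\log s_{i+1}$ by $s_{i+1}$.

\subsection{Sufficient condition}

\begin{definition}
The \emph{Join-Lowest-Band} (JLB) policy sends each task to a uniformly chosen server in the lowest occupied band.
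\end{definition}

With one threshold, JLB is the continuous-time version of JBT. To avoid the repeated returns just described, a dispatcher should refill a low server by an amount comparable to the population. It cannot observe the population, so the next policy learns a scale for it.

\begin{definition}\label{def:refill}
The policy \emph{JLB with refills} (JLB-R) keeps a separate record for each threshold $r=r_i$, whose successor is denoted by $r'=r_{i+1}$. The record consists of a scale $h$, a set $\cM$ of marked servers, and a debt $o_j$ owed to each server.

Let $h_0=160N^3$. Let $h^*$ be the largest number of the form $h_02^n$, $n\ge0$, not exceeding $(r'-r)/(8N)$. Take $h^*=h_0$ if there is no such number, and $h^*=\infty$ if $r'=\infty$. Initially $h=h_0$, and all servers are marked and have debt $h_0$.
\begin{enumerate}[(a)]
\item Let $i$ be the lowest occupied band at an arrival. If $i\ge1$ and the record of $r_i$ contains positive debts, the task goes to a uniformly chosen server with such a debt, and that debt falls by one. Otherwise the task goes to a uniformly chosen server in band $i$.
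\item In each record with $h<h^*$, the scale doubles at rate $1/h^2$.
\item A record is updated after each arrival, each report, and each doubling of its own scale. Every server with $Q_j<r$ is marked and its debt is set to $h$. Every server with $Q_j\ge r'$ has its debt set to zero.
\item If all servers are then marked, a \emph{round} ends. The scale becomes $\max\{h/2,h_0\}$, all marks and debts in the record are erased, and the assignments in (c) are made once more.
\end{enumerate}
\end{definition}

By (c), JLB-R also always routes to the lowest occupied band. Its memory only decides between servers in that band. The scale grows at the pace of diffusive fluctuations, and it is cut once every server has been seen below the threshold. Neither policy uses the value of $\eps$.

\begin{theorem}\label{thm:upper}
Let $\cR$ be finite and nonempty. Then
\begin{align*}
G&\le C\Big(r_1+\sum_{i\ge1}(1-1/N)^{r_i}s_{i+1}\Big)&&\text{under JLB},\\
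G&\le C\Big(r_1+\sum_{i\ge1}(1-1/N)^{r_i}\log s_{i+1}\Big)&&\text{under JLB-R}.
\end{align*}
For an arbitrary threshold set, $G^0(\cR)$ obeys the first bound and $G^*(\cR)$ obeys the second, with $s_1$ in place of $r_1$.
\end{theorem}
\begin{proof}See Section~\ref{sec:upper}.\end{proof}

The following two corollaries are immediate from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{corollary}\label{cor:idle}
For every $N\ge2$, we have $G^0(\{1\})\asymp1/\eps$ and $G^*(\{1\})\asymp\log(1/\eps)$. The latter order is attained by JLB-R, which is thus heavy-traffic delay optimal with idleness reports alone.
\end{corollary}

\begin{corollary}\label{cor:two}
For $N=2$ and every threshold set,
\[
G^0(\cR)\asymp s_1+\sum_{i\ge1}2^{-r_i}s_{i+1},\qquad
G^*(\cR)\asymp s_1+\sum_{i\ge1}2^{-r_i}\log s_{i+1}.
\]
For a fixed infinite set, $G^0(\cR)$ stays bounded as $\eps\downarrow0$ if and only if $\sum_i2^{-r_i}r_{i+1}<\infty$. Likewise, $G^*(\cR)$ stays bounded if and only if $\sum_i2^{-r_i}\log r_{i+1}<\infty$.
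\end{corollary}

For $N\ge3$, the bases $1/N$ and $1-1/N$ differ, so our bounds need not match for a given set. This difference costs only a constant factor once the thresholds are optimized.

\subsection{The optimal excess with $k$ thresholds}

\begin{theorem}\label{thm:k}
For every $N\ge2$, $k\ge0$ and $0<\eps\le1/2$,
\[
G_k^0\asymp\log^{(k)}(1/\eps),\qquad G_k^*\asymp\log^{(2k)}(1/\eps),
\]
with constants depending only on $N$. Consequently, for every sufficiently large fixed $g$, the least $k$ with $G_k^0\le g$ is $\log^*(1/\eps)+O(1)$, and the least $k$ with $G_k^*\le g$ is $\frac12\log^*(1/\eps)+O(1)$. The error terms depend only on $N$ and $g$.
\end{theorem}
\begin{proof}See Section~\ref{sec:k}.\end{proof}

\begin{remark}
These results locate the role of the logarithm in \cite{KL,ZTS}. It is not forced by the criterion $G=o(1/\eps)$, since Theorem~\ref{thm:upper} gives that for any diverging threshold $r=o(1/\eps)$. It is the optimal order of the excess for one threshold and no memory. For two servers and $r=\lceil K\log(1/\eps)\rceil$ with $K>0$ fixed, the excess of JBT has order $\log(1/\eps)+\eps^{K\log2-1}$ as $\eps\downarrow0$. The critical coefficient is therefore $K=1/\log2$.
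\end{remark}

\section{Generalizations}

The lower bounds cover two further kinds of reporting, by reduction to our model.

(i) Servers may use different thresholds. A dispatcher that sees the bands defined by the union of all thresholds can compute each server's own band. Hence Theorem~\ref{thm:lower} applies to the union, and Theorem~\ref{thm:k} holds if $k$ counts distinct threshold values.

(ii) Servers may use tokens, timers or hysteresis, provided their messages are determined by their band histories, their arrivals and independent randomness. A dispatcher with memory can simulate such messages, so the lower bound on $G^*$ applies.

Reports of exact queue lengths, and thresholds that move through unboundedly many values, fall outside the model with finite $k$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Fix a policy with $G<\infty$, and take $\pi$ from Lemma~\ref{lem:balance}. Long-run rates are taken along the sequence $t_n$. Put
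\[
E_{i,y}=\{\min_jQ_j\le r_i,\ y/2\le W\le3y\}.
\]

\begin{lemma}\label{lem:visit}
There is $y_0=y_0(N)\ge1$ such that, for $i\ge0$ and $y_0\le y\le s_{i+1}/10$,
\[
\pi(E_{i,y})\ge cy^{-2}\,\pi(y\le W\le2y).
\]
If the policy is memoryless, or if $i=0$, then $y^{-2}$ can be replaced by $y^{-1}$.
\end{lemma}

\begin{proof}
Condition on the seed and on the past at a time $t$ with $y\le W(t)\le2y$. Put $T=y^2$. For $s\le T$, let $A(s)$ and $S_l(s)$ count arrivals and potential services in $(t,t+s]$.

Let $A_l^0(s)$ count the tasks that the policy would send to server $l$ if all servers were reported to be in band $i$ from time $t$ on. These counts depend on the arrival times, but not on the future services. Put
\[
Q_l^0(s)=Q_l(t)+A_l^0(s)-S_l(s).
\]
Choose $j$ to minimize $Q_j(t)+A_j^0(T)$, and choose $j'\ne j$ by a fixed rule. Set $\sigma_j=1$, $\sigma_{j'}=-1$, and $\sigma_l=0$ otherwise. Let $\Omega$ be the set of outcomes on which, for all $s\le T$ and all $l$,
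\[
|A(s)-\lambda s|\le\frac y{10},\qquad
\Big|S_l(s)-s-\frac{3y\sigma_ls}{T}\Big|\le\frac y{10N}.
\]
Given the arrivals, $j$ and $j'$ are fixed and the $S_l$ are independent Poisson processes. Brownian motion stays in any tube around a straight line from the origin with positive probability. By Donsker's theorem, $\Omega$ has conditional probability at least $c$ when $y\ge y_0$.

Since $\eps T\le y/10$, on $\Omega$ we have
\begin{equation}\label{eq:free}
0.7y\le\sum_lQ_l^0(s)\le2.3y,\qquad Q_j^0(T)\le\frac{2.2y}{N}-3y\le-y.
\end{equation}

Call an event \emph{exceptional} if $\min_lQ_l\le r_i$ just before it. Every unused service is exceptional, and $W(t+s)-\sum_lQ_l^0(s)$ is the number of unused services since $t$. Thus, on $\Omega$, we have $y/2\le W\le3y<r_{i+1}$ as long as fewer than $y/2$ exceptional events have occurred. During that time, all servers are in band $i$ just before each nonexceptional event.

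If no exceptional event occurred, the actual queues would equal $Q^0$, contrary to \eqref{eq:free}. So on $\Omega$ at least one event occurs from a state in $E_{i,y}$.

Now suppose that the policy is memoryless or that $i=0$. Until $y/2$ exceptional events have occurred, each nonexceptional arrival is routed as in $A^0$. In the first case this holds because only the current bands matter. In the second case no band ever changes during that time. Each exceptional event changes $Q_j-Q_j^0$ by at most one. By \eqref{eq:free}, at least $y/2$ events must therefore occur from states in $E_{i,y}$.

Events have total rate $\lambda+N$. With $n=1$ in general, and $n=y/2$ in the two special cases, we get
\[
(\lambda+N)\int_t^{t+T}\mathbb P(Q(s)\in E_{i,y})\,ds\ge cn\,\mathbb P(y\le W(t)\le2y).
\]
Averaging over $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:descent}
For every server $j$ and every integer $0\le n\le y/200$,
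\[
\pi(Q_j=n,\ y/2\le W\le3y)\le C\lambda^n\,\pi(Q_j=0,\ y/4\le W\le4y).
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. For $n\ge1$, the left side is the long-run rate of departures from server $j$ in the indicated states. After such a departure, start a walk at $n-1$ that rises at every arrival to the system and falls at every point of $S_j$. It dominates $Q_j$ until $Q_j$ reaches zero. Call the departure a \emph{success} if the walk reaches $0$ before $n$, and does so within $48n$ events.

Exchange the rate $\lambda$ of the arrivals with the rate $1$ of $S_j$. This multiplies the probability of each successful sequence of events by $\lambda^{n-1}$. After the exchange, the walk never reaches $n$ with probability $1-1/\lambda\ge1/3$. Its mean decrease per event is $(\lambda-1)/(\lambda+N)\ge1/8$. By Markov's inequality, it needs more than $48n$ events to reach $0$ with probability at most $1/6$. Under the original rates, a success therefore has conditional probability at least $\lambda^{-n}/6$.

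During a success, $W$ moves by at most $49n\le y/4$, counting the initial departure. So each success produces an entrance into $\{Q_j=0,\ y/4\le W\le4y\}$. Different successes produce different entrances, because $Q_j$ does not revisit $n$ on the way. Entrances and exits differ in number by at most one, and the exit rate is at most $\lambda+N$ times the $\pi$-probability of the set. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $i\ge0$, put $a_i=\max\{y_0,200r_i,2G\}$, and let $\cY_i$ be the set of powers of two in $[a_i,s_{i+1}/10]$. Take $y\in\cY_i$. Sum Lemma~\ref{lem:descent} over $j$ and $n\le r_i$, and then apply Lemmas~\ref{lem:visit} and~\ref{lem:balance}. This gives
\[
\sum_{y/4\le w\le4y}wq_w\ge cy\lambda^{-r_i}\pi(E_{i,y})\ge c\eps\lambda^{-r_i}.
\]
The last bound gains a factor $y$ if the policy is memoryless or $i=0$.

The sets $\cY_i$ are disjoint, and each $w$ lies in at most five of the intervals $[y/4,4y]$. Since $\sum_wwq_w\le\eps G$, we obtain, with $\max\emptyset=0$,
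\[
\max\cY_0\le CG,\qquad\sum_i\lambda^{-r_i}|\cY_i|\le CG.
\]
For a memoryless policy we also obtain $\sum_i\lambda^{-r_i}\max\cY_i\le CG$.

By the definition of $\cY_i$,
\[
s_{i+1}\le20(a_i+\max\cY_i),\qquad \log s_{i+1}\le C(a_i+|\cY_i|).
\]
Since $G\ge1/3$, we have $a_i\le C(1+r_i)G$. The $r_i$ are distinct integers and $\lambda\ge3/2$, so $\sum_{i\ge0}\lambda^{-r_i}a_i\le CG$. Combining these estimates with $\lambda\le N$ proves both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

For finite $\cR$, either policy defines a countable Markov chain with bounded rates. Let $\cL$ be its generator. We use the following standard consequence of Dynkin's formula. If $F,f,g\ge0$, then
\begin{equation}\label{eq:drift}
\cL F\le-f+g\quad\Longrightarrow\quad\av f\le\av g+o(1).
\end{equation}

Fix a threshold $r=r_i$, and write $r'=r_{i+1}$ and $s'=s_{i+1}$. Define the surplus and the deficit by
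\[
x_j=(Q_j-r)^+,\qquad X=\sum_jx_j,\qquad Y=\sum_j(r-Q_j)^+.
\]
Both policies route to the lowest occupied band. Thus, when $Y\ge1$, an arrival lowers $Y$ by one and leaves $X$ unchanged.

Let $R=\kappa r'$, where the integer $\kappa=\kappa(N)\ge2N$ is chosen in Lemma~\ref{lem:depth}. To suppress populations far above $r'$, put
\[
\phi(w)=\begin{cases}e^{-w/R},&\eps R\le1,\\ 1,&\eps R>1,\end{cases}
\qquad\omega(w)=\min\{w,R\}\,\phi(w).
\]
We abbreviate $\phi(W)$ to $\phi$. When $\eps R\le1$, the jumps $\Delta\phi$ and the drift of $\phi$ satisfy
\begin{equation}\label{eq:phi}
|\Delta\phi|\le\frac{2\phi}{R},\qquad
\cL\phi\le\Big(\frac\eps R+\frac{2N}{R^2}\Big)\phi\le\frac{C\phi}{R^2}.
\end{equation}
Otherwise both vanish. Since $X\le W\le X+Nr\le X+R$, we also have $\phi(X)\le e\,\phi(W)$. The quantity to be controlled is
\[
B_i=\av{\omega(X)\ind{Y\ge1}}.
\]

\begin{lemma}\label{lem:depth}
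Under either policy, $\av{\omega(X)\ind{Y\ge r}}\le C\beta^{-r}B_i+o(1)$.
\end{lemma}

\begin{proof}
Note that $1+1/(2N)\le\beta\le2$. The case $r=1$ is trivial, so let $r\ge2$ and $z=\beta^{1-1/(2r)}$. Define $u(0)=u(1)=0$ and
\[
u(n)=z^{\min\{n,r\}}\beta^{(n-r)^+/2}\quad(n\ge2),\qquad F=u(Y)\omega(X).
\]
If $Y=0$ or $X=0$, then $\cL F=0$. If $Y=1$, then $\cL F\le C\omega(X)$.

Suppose $Y\ge2$ and $X\ge1$. Then $Y$ falls at rate $\lambda$ and rises at rate at most $N-1$, with $X$ unchanged. The remaining departures lower $X$ by one, leave $Y$ unchanged, and multiply $\omega(X)$ by at most $1+2/R$. Put
\[
\psi(a)=(N-1)(a-1)-\lambda(1-1/a)=-(N-1)(1-1/a)(\beta-a).
\]
Then $\cL F\le(\psi(z)+2N/R)F$ for $Y<r$, and $\cL F\le(\psi(\sqrt\beta)+2N/R)F$ for $Y\ge r$. At $Y=r$ we used $z\ge\sqrt\beta$.

We have $\psi(z)\le-c/r$ and $\psi(\sqrt\beta)\le-c$. Also $u(n)\ge\beta^{r-1/2}$ for $n\ge r$. For $\kappa$ large enough, it follows that
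\[
\cL F\le-c\beta^r\omega(X)\ind{Y\ge r}+C\omega(X)\ind{Y=1}.
\]
Now apply \eqref{eq:drift}.
\end{proof}

\begin{proposition}\label{prop:jlb}
Under JLB, $B_i\le C\eps s_{i+1}+o(1)$.
\end{proposition}

\begin{proof}
Let $V=\sum_jQ_j^2$, and let $\bar q$ be the mean queue length in the lowest occupied band. Then $W-N\bar q$ is the sum of the positive numbers $Q_j-\bar q$ over servers outside that band. If $Y\ge1$, then $\bar q<r$, so this sum is at least $X$. Hence
\[
\cL V\le2\lambda\bar q-2W+2N\le-2X\ind{Y\ge1}+2N.
\]
If $\eps R>1$, then \eqref{eq:drift} gives $B_i\le N+o(1)$. This suffices because $\eps s'\ge1/\kappa$.

If $\eps R\le1$, use \eqref{eq:phi}, $V\le W^2$ and $|\Delta V|\le2W+1$ to get
\[
\cL(\phi V)\le-2\phi X\ind{Y\ge1}+C\phi\,(1+W/R)^2.
\]
The last term is at most $Ce^{-W/(2R)}$. By \eqref{eq:dom} and \eqref{eq:drift}, $B_i\le C\eps R+o(1)$, and in this case $R=\kappa s'$.
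\end{proof}

\begin{proposition}\label{prop:refill}
Under JLB-R,
\[
B_i\le C\eps\Big(r_i^3+\log s_{i+1}+\sqrt{\eps\av W}\Big)+o(1).
\]
\end{proposition}
\begin{proof}See Section~\ref{sec:refill}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose $I\ge1$ and $2Nr_i\le W<2Nr_{i+1}$. At the threshold $r_i$ we then have $Y\ge r_i$ and $W/2\le X\le R$, so $IW\le C\omega(X)$. Apply \eqref{eq:idle} with $a=2Nr_1$, followed by Lemma~\ref{lem:depth}:
\begin{equation}\label{eq:master}
\eps\av W\le\lambda+2Nr_1\eps+C\sum_{i\ge1}\beta^{-r_i}B_i+o(1).
\end{equation}
For JLB, Proposition~\ref{prop:jlb} gives $G\le C(r_1+\sum_i\beta^{-r_i}s_{i+1})$.

For JLB-R, put $m_t=\eps\av W$ and $\Sigma=r_1+\sum_i\beta^{-r_i}\log s_{i+1}\ge1$. Since $\sum_i\beta^{-r_i}r_i^3\le C$, Proposition~\ref{prop:refill} and \eqref{eq:master} give
\[
m_t\le\lambda+C\eps\Sigma+C\eps\sqrt{m_t}+o(1).
\]
Each $m_t$ is finite, so this implies $\limsup m_t\le C\Sigma$. Substituting back yields $\limsup m_t\le\lambda+C\eps\Sigma$, that is, $G\le C\Sigma$.

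It remains to replace $\beta^{-r_i}$ by $(1-1/N)^{r_i}$. For $r_i\le1/\eps$ their ratio is $\rho^{-r_i}\le C$. The terms with $r_i>1/\eps$ sum to at most $\sum_ir_i\beta^{-r_i}\le C$.

Finally, given an arbitrary set, ignore all thresholds above $1/\eps$. This leaves $s_{i+1}$ unchanged for every retained threshold $r_i$. If none is retained, then $s_1=1/\eps$, and uniform random routing has excess $(N-1)\lambda/\eps\le Cs_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:refill}}\label{sec:refill}

Let $K=K(N)\ge16Nh_0$ be a large integer, chosen below. If $r'\le Kr$, then
\[
B_i\le eR\av\phi\le C\eps R^2+o(1)\le C\eps r^2+o(1)
\]
in both cases of the definition of $\phi$. So assume $r'>Kr$, and put $d=r'-r\ge r'/2$. Then
\begin{equation}\label{eq:cap}
8Nh\le d,\qquad h^*\ge R/(32N\kappa).
\end{equation}

We work with the record of $r$. Let $\cO=\{j:o_j>0\}$. Definition~\ref{def:refill} maintains
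\[
0\le o_j\le h,\qquad\{j:Q_j<r\}\subseteq\cO\subseteq\cM\cap\{j:Q_j<r'\}.
\]
Moreover, $|\cM|\le N-1$ whenever $W\ge Nr$, because after a round only the servers below $r$ stay marked.

\paragraph{The Lyapunov function.}
Put $\alpha=1-1/(4N)$, so that $\alpha-1/\beta\ge1/(4N)$. Define
\[
f(z)=\begin{cases}4N\alpha^z,&z\ge0,\\ 4N-z,&z<0,\end{cases}
\qquad g(z)=\frac{((8N-z)^+)^2}{16N}.
\]
Thus $f(z)-f(z+1)=\alpha^{z^+}$ for integers $z$. The function $g$ is convex and nonincreasing. It satisfies $|g'|\le1$ on $[0,\infty)$ and $|g'|\ge\alpha+1/(8N)$ on $[0,1]$. Let
\begin{align*}
\Phi&=\sum_{j\in\cO}f(Q_j-r),\\
\Gamma&=\sum_{j\in\cM}g\Big(\frac{x_j+o_j}{h}\Big)+\frac\alpha h\sum_jo_j+8N(N-|\cM|),\\
\Psi&=\Phi+40N^2\Gamma.
\end{align*}
The term $\Phi$ pays for time spent below the threshold, and $\Gamma$ pays for each new refill. Next, put $\tilde x_j=\min\{x_j,d\}$ and $Z=\min\{W,R\}$, and let
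\[
\Pi=\sum_{j\in\cM}\sum_{l=1}^N\big((\tilde x_j-\tilde x_l)^+\big)^2,\qquad
\Theta=\frac{Z^2+8\kappa^2\Pi}{h}.
\]
The term $\Theta$ controls how far the scale can lag behind the population. Our Lyapunov function is $\phi H$, where
\[
H=Z\Psi+\delta\Theta+ah.
\]
The constants $\delta$, $a$ and $K$ will be chosen in that order. With $D=\sum_{j\in\cO}\alpha^{x_j}$, we have
\begin{equation}\label{eq:sizes}
\ind{Y\ge1}\le D\le N,\qquad Y\le\Psi\le Y+C\le C(1+rD),\qquad\Theta\le CZ^2/h.
\end{equation}

We split each arrival or departure into two steps. The \emph{move} changes a queue and, if (a) requires it, lowers a debt by one. The index sets $\cO$ and $\cM$ are held fixed during the move. The \emph{update} then applies (c) and (d) and recomputes $\cO$. Let $\Delta_0$ denote the change in a move, and let $\cL_0$ denote the sum of these changes weighted by their rates.

The next two claims concern transitions from states with $W\ge Kr$. Their constants do not depend on $\delta$, $a$ or $K$. They are proved in Appendices~\ref{app:move} and~\ref{app:update}.

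\begin{claim}\label{cl:move}
We have $|\Delta_0\Psi|\le C(D+1/h)$ and $|\Delta_0\Theta|\le CZ/h$. Furthermore,
\begin{align*}
\cL_0\Psi&\le-cD-\frac ch\ind{\cO\ne\emptyset}+C\Big(\frac1{h^2}+\frac\eps h\Big),\\
\cL_0\Theta&\le\frac Ch+\frac{CZ}{h}\ind{\cO\ne\emptyset}.
\end{align*}
\end{claim}

\begin{claim}\label{cl:update}
After a move, applying (c) and recomputing $\cO$ does not increase $\Psi$ or $\Theta$. The end of a round raises $\Psi$ by at most $C$ and lowers $\Theta$ by at least $Z^2/h$. A doubling, together with its update, raises $\Psi$ by at most $C$ and lowers $\Theta$ by at least $Z^2/(2h)$. Here $h$ is the scale before the change.
\end{claim}

\paragraph{Moves.}
Assume $W\ge Kr$, so that $Z\ge Kr$. We have $|\Delta_0Z|\le1$ and $\cL_0Z\le I\le N\ind{Y\ge1}$. By the product rule, Claim~\ref{cl:move} and \eqref{eq:sizes},
\[
\cL_0(Z\Psi)\le Z\cL_0\Psi+CrD+C/h.
\]
Choose $\delta$ so small that the term $-c(Z/h)\ind{\cO\ne\emptyset}$ in $Z\cL_0\Psi$ absorbs the corresponding term in $\delta\cL_0\Theta$. Then
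\begin{equation}\label{eq:moves}
\cL_0H\le-cZD+CrD+C\Big(\frac1h+\frac Z{h^2}+\frac{\eps Z}h\Big).
\end{equation}

\paragraph{Updates and doublings.}
By Claim~\ref{cl:update}, the end of a round changes $H$ by at most
\[
CZ-\frac{\delta Z^2}h-\frac{ah}2\ind{h>h_0}.
\]
For $h>h_0$ this is nonpositive once $a$ is large, by the inequality of arithmetic and geometric means. For $h=h_0$ it is nonpositive once $K$ is large, since $Z\ge K-1$ after the move. So the update following a move never increases $H$. Doublings contribute to $\cL H$ at most
\begin{equation}\label{eq:double}
\Big(\frac{CZ}{h^2}+\frac ah-\frac{\delta Z^2}{2h^3}\Big)\ind{h<h^*}.
\end{equation}

\paragraph{The weight $\phi$.}
An arrival or departure changes $\phi H$ by at most
\[
\phi\,\Delta_0H+H\,\Delta\phi+\Delta\phi\,\Delta_0H.
\]
The last two terms vanish unless $\eps R\le1$. In that case, use \eqref{eq:phi}, the inequalities $Z,h,r\le R$, and
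\[
H\le C\big(Z(1+rD)+Z^2/h+h\big),\qquad|\Delta_0H|\le C\big(ZD+Z/h+1+rD\big).
\]
Together, the two terms contribute at most $C\phi\,(D+1/h+1/Z)$ to the generator.

Now take $K$ so large that $-cZD$ absorbs all terms of order $rD$, with a constant fraction to spare. Put $u=Z/h$. From \eqref{eq:moves} and \eqref{eq:double},
\[
\frac{\cL(\phi H)}{\phi}\le-cZD+\frac{C(1+u+u^2)}Z+C\eps u-\frac{\delta u^3}{2Z}\ind{h<h^*}.
\]
If $h=h^*$, then $u\le C$ by \eqref{eq:cap}. If $h<h^*$, split the cubic term into two halves, pair one with each positive term, and maximize over $u\ge0$. In both cases we obtain, for $W\ge Kr$,
\begin{equation}\label{eq:main}
\cL(\phi H)\le-c\phi Z\ind{Y\ge1}+C\Big(\frac\phi Z+\eps+\eps^{3/2}\sqrt W\Big).
\end{equation}

\paragraph{Small populations.}
For $W\le Kr$ we have $0\le H-ah\le Cr^2$. The transitions that affect $H$ have total rate at most $2N+1$. Only doublings raise $h$, so $\cL(\phi h)\le h\cL\phi+1/h\le C$. Hence $\cL(\phi H)\le Cr^2$ for $W<Kr$.

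Since $\omega(X)\le e\phi Z$, we conclude from \eqref{eq:drift}, \eqref{eq:main} and Jensen's inequality that
\[
B_i\le Cr^2\av{\ind{W<Kr}}+C\Big\langle\frac{\phi}{\max\{W,1\}}+\frac\phi R\Big\rangle_t+C\eps+C\eps^{3/2}\sqrt{\av W}+o(1).
\]
By \eqref{eq:dom}, and up to $o(1)$, the first term is at most $C\eps r^3$. The second is at most $C\eps(1+\log\min\{R,1/\eps\})\le C\eps(1+\log s')$. This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:k}}\label{sec:k}

Write $\ell_n=\log^{(n)}(1/\eps)$. This sequence is nonincreasing, and $\ell_{n-1}\le e^{\ell_n}$. The case $k=0$ follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\cR=\emptyset$.

\paragraph{Upper bounds.}
Without memory, take $\cR=\{\lceil2N\ell_n\rceil:1\le n\le k\}$. For a threshold $r_i$, let $n$ be the least index that produces it. Then
\[
s_{i+1}\le3N\ell_{n-1}\le3Ne^{\ell_n},\qquad(1-1/N)^{r_i/2}\le e^{-\ell_n}.
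\]
The sum in Theorem~\ref{thm:upper} is therefore at most $3N\sum_i(1-1/N)^{r_i/2}\le C$. Since $r_1\le3N\ell_k$, we get $G_k^0\le C\ell_k$.

With memory, take $\cR=\{\lceil2N\ell_{2n}\rceil:1\le n\le k\}$. Now
\[
\log s_{i+1}\le\log(3N\ell_{2n-2})\le C\ell_{2n-1}\le Ce^{\ell_{2n}},
\]
and the same argument gives $G_k^*\le C\ell_{2k}$.

\paragraph{Lower bounds.}
Since $\ell_n$ is nonincreasing, it is enough to treat sets with exactly $k$ thresholds. Consider a memoryless policy with excess $G<\infty$. By Theorem~\ref{thm:lower}, a number $g=CG\ge1$ satisfies
\[
s_1\le g,\qquad s_{i+1}\le gN^{s_i}\quad(1\le i\le k).
\]
We may write $s_i$ in the exponent because $r_i>s_i$ implies $s_{i+1}=s_i$.

Put $\gamma=1+\log N$, $m_i=\max\{s_i,g\}$ and $b_i=2\gamma m_i$. Then $m_{i+1}\le m_iN^{m_i}\le e^{\gamma m_i}$. As $2\gamma\le e^\gamma$, this gives $b_{i+1}\le e^{b_i}$. Since $b_{k+1}\ge s_{k+1}=1/\eps$, taking $k$ logarithms yields $\ell_k\le b_1\le CG$.

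For a general policy, Theorem~\ref{thm:lower} gives $s_1\le g$ and $\log s_{i+1}\le gN^{s_i}$. Hence $m_{i+1}\le\exp(e^{\gamma m_i})$, and
\[
b_{i+1}\le\exp(\gamma+e^{\gamma m_i})\le\exp(e^{b_i}).
\]
Taking $2k$ logarithms yields $\ell_{2k}\le CG$.

Finally, $\ell_n=1$ for $n\ge\log^*(1/\eps)$, while $\ell_n\le x$ forces $\log^*(1/\eps)\le n+\log^*x$. This proves the assertions about the least number of thresholds.\qed

\section{Conclusion}

For a fixed number of identical exponential servers with common reporting thresholds, each additional threshold takes one more logarithm of the optimal excess when the dispatcher is memoryless. It takes two more when the dispatcher has memory, and no routing rule improves on these orders. In this model, the failure of constant thresholds found in \cite{ZTS} is shared by every memoryless rule, and memory removes it.

We have not determined the exact exponential rate for a given threshold set when $N\ge3$, the leading constants in Theorem~\ref{thm:k}, or their dependence on $N$. Unequal servers and general service distributions also remain open. The lower bound with memory relies on random service times, since a dispatcher could otherwise compute the queue lengths itself.

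\section*{Appendix}
\appendix

\section{Proofs of Lemmas~\ref{lem:balance} and~\ref{lem:basic}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Since $G<\infty$, the time-averaged laws are tight. Let $\pi$ be a subsequential limit, and put $p_w=\pi(W=w)$ and $p_{-1}=0$. The numbers of upward and downward crossings of $W$ between $w-1$ and $w$ differ by at most one. Hence
\[
q_w=Np_w-\lambda p_{w-1}.
\]
Summing gives $\sum_wq_w=\eps$. By Fatou's lemma, $\sum_wwq_w=\eps\sum_wwp_w-\lambda\le\eps G$.

We have $q_0=Np_0$ and $q_1=(N-1)p_1$. The balance equation then gives $p_1=\lambda p_0$, so $q_1=(N-1)\rho q_0\ge q_0/2$. Thus $q_0\le2\eps/3$ and $\eps G\ge\eps-q_0\ge\eps/3$.

Solving the recursion gives $p_w=N^{-1}\sum_{v\le w}\rho^{w-v}q_v$. If $y\ge2G$, then $\sum_{v\le y}q_v\ge\eps/2$ by Markov's inequality. If $y\le1/(10\eps)$, then $\rho^{2y}\ge1-2y\eps/N\ge0.9$. So $p_w\ge c\eps$ for $y\le w\le2y$.
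\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The process $W$ dominates the single queue driven by the same arrivals and by $\sum_jS_j$. That queue has limiting law $(\eps/N)\rho^w$, which proves \eqref{eq:dom}.

The drifts of $W$ and $W^2$ are $I-\eps$ and $2(I-\eps)W+\lambda+N-I$. Therefore $\av I=\eps+\mathbb EW(t)/t\ge\eps$, and
\[
\eps\av W\le\lambda+\av{IW}-\frac{\mathbb EW(t)^2}{2t}.
\]
Now use $\av{IW\ind{W<a}}\le a\av I$ and $aW-W^2/2\le a^2/2$ to obtain \eqref{eq:idle}.
\end{proof}

\section{Proof of Claim~\ref{cl:move}}\label{app:move}

A move changes $\Phi$ by at most $D/\alpha$ and $\Gamma$ by at most $1/h$. Since $\tilde x_j\le Z$, it changes $Z^2$ and $\Pi$ by at most $CZ$. This gives the bounds on jumps. For the drift of $\Psi$, recall that $|\cO|\le|\cM|\le N-1$, and consider three cases.

\emph{Case 1: $Y\ge1$.} Every arrival goes to a server below $r$. It lowers $\Phi$ by one and leaves $\Gamma$ unchanged. A departure from a server in $\cO$ raises $\Phi$ by at most one, and a departure from a server in $\cM$ raises $\Gamma$ by at most $1/h$. Hence
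\[
\cL_0\Psi\le N-1-\lambda+40N^3/h_0\le-1/4.
\]
Since $D\le N$ and $h\ge1$, this is at most $-cD-c/h$.

\emph{Case 2: $Y=0$ and $\cO\ne\emptyset$.} The lowest occupied band is $[r,r')$, and each $j\in\cO$ receives tasks at rate $\lambda/|\cO|\ge\beta$. Therefore
\[
\cL_0\Phi\le-(\beta-1/\alpha)D\le-cD.
\]
An arrival leaves every $x_j+o_j$ unchanged and lowers the total debt by one. So $\cL_0\Gamma\le(N-1-\alpha\lambda)/h\le-c/h$.

\emph{Case 3: $\cO=\emptyset$.} Here $Y=0$ and $\cL_0\Phi=0$. A marked server in $[r,r')$ receives tasks at rate at least $1-\eps/N$. Since $g$ is nonincreasing, $|g'|\le1$, and $g'$ is $1/(8N)$-Lipschitz, its term in $\Gamma$ has drift at most $\eps/(Nh)+1/(8Nh^2)$. A marked server at or above $r'$ has $x_j\ge8Nh$ by \eqref{eq:cap}. Its term is zero, and one departure raises it by at most $1/(16Nh^2)$. Thus $\cL_0\Psi\le C(1/h^2+\eps/h)$.

We turn to $\Theta$. If $\cO\ne\emptyset$, the bound on jumps already gives $\cL_0\Theta\le CZ/h$. Suppose $\cO=\emptyset$. Then $I=0$, so $\cL_0Z^2\le2N$. For $v=\tilde x_j-\tilde x_l$ we have
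\[
\cL_0(v^+)^2\le2v^+\cL_0v+2N.
\]
It remains to check that $\cL_0v\le0$ when $v>0$. In that case $\tilde x_l<d$, so server $l$ lies in $[r,r')$, which is the lowest occupied band.

If $j$ lies in the same band, both servers receive tasks at the same rate. Moreover, $\tilde x_j\ge1$ falls at rate one, while $\tilde x_l$ falls at rate at most one. If $j$ lies in a higher band, then $\tilde x_j$ cannot rise, while $\tilde x_l$ rises at rate at least $\beta>1$. In both cases $\cL_0v\le0$. Hence $\cL_0\Pi\le C$ and $\cL_0\Theta\le C/h$.\qed

\section{Proof of Claim~\ref{cl:update}}\label{app:update}

After a move, step (c) and the recomputation of $\cO$ can have four effects.
\begin{enumerate}[(i)]
\item A server leaves $\cO$, because its debt has been paid or because it has reached $r'$. A positive term leaves $\Phi$. If a remaining debt is cancelled, then $x_j\ge8Nh$, so the term involving $g$ is zero both before and after. Thus $\Gamma$ does not increase.

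\item A server already in $\cO$ falls below $r$, and its debt rises from $o_j$ to $h$. Here $x_j=0$, and $\Phi$ is unchanged by the update. Since $z\mapsto g(z)+\alpha z$ decreases on $[0,1]$, the term $\Gamma$ does not increase.

\item A marked server outside $\cO$ falls below $r$. Then $\Phi$ rises by $f(-1)\le5N$, while $\Gamma$ changes by $g(1)-g(0)+\alpha\le-1/(8N)$. So $\Psi$ does not increase.

\item An unmarked server falls below $r$. Again $\Phi$ rises by at most $5N$, while $\Gamma$ changes by $g(1)+\alpha-8N\le-1/(8N)$. So $\Psi$ does not increase.
\end{enumerate}
A newly marked server has $\tilde x_j=0$, so none of these effects changes $\Theta$.

The bounds $Y\le\Psi\le Y+C$ hold immediately before and after the end of a round. They also hold before a doubling and after its update. Neither operation changes $Y$, so each raises $\Psi$ by at most $C$. A doubling marks no new server, so it ends no round and it halves $\Theta$. The decrease is at least $Z^2/(2h)$.

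Finally, consider the end of a round. All servers are marked, and one of them has just fallen below $r$. Since $W\ge Kr-1\ge2Nr$, some server $j$ has $x_j\ge W/(2N)$. Therefore
\[
\tilde x_j\ge\min\{W/(2N),d\}\ge Z/(2\kappa).
\]
It follows that $8\kappa^2\Pi\ge2Z^2$, so $\Theta\ge3Z^2/h$. After the round ends, only servers below $r$ are marked, so $\Pi=0$. The new scale is at least $h/2$, so the new value of $\Theta$ is at most $2Z^2/h$. The decrease is at least $Z^2/h$.\qed

\end{document}
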